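# A Sharp Capacity Threshold for Local Search with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local search for the metric $k$-median and facility location problems with uniform hard capacities and unsplittable demands. Korupolu, Plaxton, and Rajaraman approximate these problems by searching the splittable relaxation and then rounding, which doubles the capacities. We ask whether searching over unsplittable solutions can do better. The search may exceed capacities by a factor $\gamma$, exchange $p$ facilities per step, and reassign all clients optimally.

We prove that, for suitable constant $p$, its local optima are within a constant factor of optimal if and only if $\gamma>2$. (For $k$-median, a suitable constant blowup in $k$ is also allowed.) For $\gamma\le 2$ the locality gap is unbounded for every $p$ and every blowup in $k$, even if all demands are tiny. For $\gamma>2$ it is at least $\gamma/(\gamma-2)$. This bound is exact for $k$-median in the limit of small demands and a large blowup in $k$.

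## 1 Introduction

Imagine that you operate a network of identical depots, and that each customer insists on being served by a single depot. Each year you may open and close a few depots, after which a perfect solver reassigns all of the customers. You stop when no such change saves money. If you are willing to overload your depots, by how much must you overload them to be sure of competing with the best plan that overloads none?

This is a question about the *locality gap*, the worst ratio between the costs of a local and a global optimum. Korupolu, Plaxton, and Rajaraman [10] bounded it for capacitated problems in which a demand may be split among facilities. They obtained a ratio of $8+\varepsilon$ for facility location, and a ratio of $1+\varepsilon$ for $k$-median using $O(k/\varepsilon)$ facilities. For unsplittable demands, they search the splittable problem and then apply the rounding theorem of Shmoys and Tardos [13]. Rounding can add one client's demand to each facility, so their guarantees require a capacity blowup of 2.

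There is a computational reason for this detour: finding the best unsplittable assignment to a given set of facilities is NP-hard. One might hope that a search with access to such assignments would need a smaller blowup, or none. Heuristics in operations research do work directly with unsplittable assignments (see, e.g., [3]).

We show that this hope fails for every blowup up to and including 2, and that 2 is the exact threshold. Table 1 lists the results. There $\gamma$ is the capacity blowup, $p$ is the number of facilities exchanged per step, $\beta k$ is the number of facilities used for $k$-median, and $\eta$ bounds each demand as a fraction of the capacity.

| *Blowup* | *Conditions* | *Locality gap* | *Reference* |
|---|---|---|---|
| $1\le\gamma\le2$ | any $p,\beta,\eta$ | unbounded | Theorem 4.1 |
| $\gamma>2$ | any $p,\beta,\eta$ | at least $\gamma/(\gamma-2)$ | Theorem 4.1 |
| $\gamma>2$ | large constants $p,\beta$; any demands | bounded | Theorems 6.1, 7.1 |
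| $\gamma>2+\eta$ | $p=1$; large constant $\beta$ | bounded | Theorems 6.1, 7.1 |
| $\gamma>2$ | $k$-median only; any $p$; $\beta\to\infty$, $\eta\to0$ | tends to $\gamma/(\gamma-2)$ | Corollary 6.2 |

Table 1: Locality gaps for $k$-median and facility location with unsplittable demands.

The contrast with [10] is greatest for small demands. Rounding then needs a blowup of only $1+\eta$, while direct search still fails at blowup 2. Moreover, no constant blowups in the capacity and in $k$ give direct search a ratio below $\gamma/(\gamma-2)$. Thus the $1+\varepsilon$ guarantee of [10] depends on optimizing the relaxation rather than the true objective.

The threshold comes from a geometric series. Our example is built in levels. From one level to the next, the distance that a client can be made to travel doubles, while the total demand shrinks by a factor of $\gamma$. The optimum pays essentially for the first level only, so the ratio approaches $\sum_{h\ge0}(2/\gamma)^h$.

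Earlier analyses of local search with hard capacities concern splittable or unit demands. Chudak and Williamson [7] improved the facility location bound of [10], and Aggarwal et al. [1] proved the tight bound of 3. Friggstad and Wu [8] recently obtained a tight bound of 3 for multiple swaps with uniform opening costs and nonuniform capacities. For $k$-median, Gupta and Pancholi [9] obtained a ratio of $3+\varepsilon$ with $8k/3$ facilities. By a different method, Cheng, Mo, and Ding [6] obtained $1+\varepsilon$ with $O(k\log(2/\varepsilon))$ facilities. Ahmadian and Swamy [2] found an unbounded locality gap when facilities have lower bounds on their loads. We know of no earlier locality gap analysis for unsplittable demands with hard capacities.

Other algorithms do go below blowup 2 for unsplittable facility location with uniform capacities. Bateni and Hajiaghayi [4] obtain ratio $O(\log n)$ with blowup $1+\varepsilon$, and Behsaz, Salavatipour, and Svitkina [5] obtain constant ratios with blowups $3/2$ and $4/3$. Our lower bound shows that descent on the true objective, exchanging boundedly many facilities per step, cannot match those constants, however much time it spends on reassignment.

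Several of our tools are borrowed. The path decomposition of two assignments, the allocation in Section 7, and the merging of lightly loaded facilities come from [10]. Our graphs of large girth are obtained by the method of Margulis [11]. To our recollection, the tight example of [1] also uses an incidence structure without short cycles to make reassignment expensive.

Our upper bounds concern the quality of local optima, and we make no claim about the time needed to find one. We leave open whether single swaps suffice for arbitrary demands when $2<\gamma\le3$.

Sections 2 and 3 define the problems and the search. Section 4 proves the lower bound. Section 5 prepares the upper bounds, which are proved in Sections 6 and 7. Two proofs are postponed to Appendices A and B.

## 2 Problems with Unsplittable Demands

An instance consists of a set $N$ of $n$ locations with a metric $c$, a set $F\subseteq N$ of candidate facilities, and a demand $d_j$ for each location $j$. All facilities have the same capacity, which we scale to 1, and $0\le d_j\le1$. Capacities are *hard*: each candidate can be opened only once. A location with positive demand is a *client*.

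For $\gamma\ge1$, a *$\gamma$-assignment* for $S\subseteq F$ is a map $\sigma$ from the clients to $S$ under which each facility has *load* (total assigned demand) at most $\gamma$. Its shipping cost is
$$\mathrm{cost}(\sigma)=\sum_j d_jc_{j\sigma(j)}.$$

In the *$k$-median problem* we seek at most $k$ facilities and a 1-assignment of least shipping cost. In the *facility location problem* each $i\in F$ has an opening cost $f_i\ge0$. We seek a set $S$ and a 1-assignment minimizing the shipping cost plus $C_f(S)=\sum_{i\in S}f_i$. We consider only instances that have a client and a solution. The optimum, which uses no blowup of either kind, is denoted OPT.

## 3 Local Search with a Capacity Blowup

Fix $\gamma\ge1$ and positive integers $p$ and $\beta$. Let $U(S)$ be the least cost of a $\gamma$-assignment for $S$, or $\infty$ if there is none. Adding facilities cannot increase $U$.

For $k$-median, the search ranges over sets of exactly $\beta k$ facilities, and the cost of $S$ is $U(S)$. For facility location, it ranges over all subsets of $F$, and the cost is $C_f(S)+U(S)$. Two distinct sets $S,T$ in the range of the search are *neighbors* if $|S-T|\le p$ and $|T-S|\le p$. For $p=1$ these are the neighborhoods of [10].

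A set of finite cost is a *$p$-local optimum* if no neighbor is cheaper. It is *strict* if every neighbor is more expensive. The *locality gap* is the least $K\le\infty$ such that every $p$-local optimum of every instance costs at most $K\cdot\mathrm{OPT}$. We write
$$\rho(\gamma)=\sum_{h\ge0}\left(\frac2\gamma\right)^h=\begin{cases}\infty&\text{if }\gamma\le2,\\ \gamma/(\gamma-2)&\text{if }\gamma>2.\end{cases}$$

### 3.1 Searching the Relaxation Instead

We first note that better rounding cannot reduce the blowup in the $k$-median algorithm of [10]. Given $\gamma<2$, choose an integer $t$ with $2t/(t+1)>\gamma$, and let $k=t+2$ and $m=\beta k-t$. Take $t+1$ coincident locations of demand $t/(t+1)$. At a large distance from them, take $m$ locations of demand $1/m$ at mutual distance 1. Let $F=N$.

Then $\mathrm{OPT}\le1$. Every optimal splittable solution with $\beta k$ facilities of capacity 1 has cost zero, and opens only $t$ of the coincident locations. Any $\gamma$-assignment for this set must send a large client to the distant group, at arbitrarily high cost. The remainder of the paper concerns direct search.

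## 4 The Lower Bound

**Theorem 4.1 (Bad Local Optima)** *Let $\gamma\ge1$, $\eta>0$, and $R<\rho(\gamma)$, and let $p,\beta$ be positive integers. Each of the two problems has an instance with all demands at most $\eta$ and with a strict $p$-local optimum of cost greater than $R\cdot\mathrm{OPT}$. The facility location instance has uniform opening costs.*

The proof has two parts. Lemma 4.3 compares the costs of two assignments on a layered graph. Lemma 4.4 shows that the expensive one remains the unique best assignment after any $p$ facilities are added.

### 4.1 The Instance

Fix an integer $H\ge2$ and a number $\delta\in(0,1/2]$. Let $\Lambda=2^{H+1}/\delta$, and fix an integer
$$q>\max\{p\Lambda,\ 4\gamma,\ \gamma/\eta\}. \tag{1}$$
For $1\le h\le H$, put
$$r_h=q^{H-h+1},\qquad s_h=\gamma/r_h,\qquad t_h=\lfloor1/s_h\rfloor .$$
Then $s_h\le\min\{\eta,1/4\}$ and $1\le t_h\le r_h$. Also $\sum_{i<h}s_i\le2s_h/q$ and $\sum_hs_h\le2\gamma/q$.

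**Lemma 4.2 (Layered Graphs)** *There is a connected graph $G$ with vertex classes $X_0,\dots,X_H$, all of whose edges join consecutive classes, with the following properties. For $1\le h\le H$, each vertex of $X_h$ has $r_h$ neighbors in $X_{h-1}$, and each vertex of $X_{h-1}$ has $t_h$ neighbors in $X_h$. Every cycle has more than $2\Lambda$ edges. The size of $G$ is $q^{O(H^2\Lambda)}$.*

**Proof:** See Appendix A. ■

An edge between $X_{h-1}$ and $X_h$ has *level* $h$. Give each vertex $x\in X_h$ the *height* $z(x)=z_h$, where $z_0=0$ and $z_h=2^h$ for $h\ge1$. Regard an edge of level $h$ as a segment of length $z_h-z_{h-1}$, along which the height changes at unit rate.

The vertices are the candidate facilities and have no demand. On each edge $e$ of level $h$ we place one client, also called $e$, with demand $s_h$, at height $2^{h-1}+\delta$. The metric is shortest-path distance in this network. No route is shorter than the difference in height between its ends. Hence a client of level $h$ is at distance $2^{h-1}-\delta$ from the upper endpoint of its edge. Its distance from the lower endpoint is $\delta$ if $h\ge2$, and $1+\delta$ if $h=1$.

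Let $S=X_1\cup\dots\cup X_H$, and let $\sigma$ assign each client to its upper endpoint. Every facility of $S$ then has load exactly $\gamma$. Let $S^*=X_0\cup\dots\cup X_{H-1}$, and let $\sigma^*$ assign each client to its lower endpoint. This is a 1-assignment, since $t_hs_h\le1$.

**Lemma 4.3 (Comparing Costs)**
$$\frac{\mathrm{cost}(\sigma)}{\mathrm{cost}(\sigma^*)}\ \ge\ \frac{(1-\delta)(1-2\gamma/q)}{1+\delta H}\sum_{h=0}^{H-1}\left(\frac2\gamma\right)^h .$$

**Proof:** The total demand of level $h$ is $W_h=\gamma|X_h|=t_hs_h|X_{h-1}|$. For $h\ge2$, the ratio $W_h/W_{h-1}=t_hs_h/\gamma$ lies between $(1-s_h)/\gamma$ and $1/\gamma$. Therefore
$$(1-2\gamma/q)\,\gamma^{1-h}\le W_h/W_1\le\gamma^{1-h}.$$
The lemma follows because $\mathrm{cost}(\sigma)\ge(1-\delta)\sum_h2^{h-1}W_h$ and $\mathrm{cost}(\sigma^*)=W_1+\delta\sum_hW_h\le(1+\delta H)W_1$. ■

### 4.2 Adding Facilities Does Not Help

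If demands were splittable, opening one facility of $X_0$ would let a little demand move down along a path through all levels, at a profit. Here a client that moves down displaces $q$ smaller clients. Few of these lie on a short route to a new facility, and the others must make detours. The next lemma shows that the detours always cancel the profit.

**Lemma 4.4 (Rigidity)** *Let $V\subseteq X_0$ with $|V|\le p$. Every $\gamma$-assignment $\tau\ne\sigma$ for $S\cup V$ satisfies $\mathrm{cost}(\tau)>\mathrm{cost}(\sigma)$.*

We first express the change in cost in terms of walks in $G$. Call a client $e$ *moved* if $\tau(e)\ne\sigma(e)$. For each moved client, fix a shortest route from $e$ to $\tau(e)$. This route goes to an endpoint of the edge $e$ and then follows whole edges. We convert it into a walk in $G$ from $\sigma(e)$ to $\tau(e)$.

- If the route first goes to the upper endpoint, the walk is the rest of the route.
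- If it first goes to the lower endpoint, the walk traverses the edge $e$ downward and then follows the rest of the route. In this case we call the client $e$, and this first step, *discounted*.

Give each step a *charge*. An upward step has charge 0. An undiscounted downward step of level $h$ has charge $z_h-z_{h-1}$. A discounted step has charge $\delta/2$ if its level is at least 2, and $1+\delta/2$ if its level is 1. Let $\kappa(e)$ be the total charge of the walk of $e$, and let $E$ be the set of discounted clients.

The route of $e$ descends a total distance of $\kappa(e)+\delta/2$ if $e\in E$, and $\kappa(e)$ otherwise. The length of a route is twice its total descent plus its net gain in height. Consequently
$$c_{e\tau(e)}-c_{e\sigma(e)}=2\kappa(e)+\delta\,[e\in E]+z(\tau(e))-z(\sigma(e)). \tag{2}$$

Now regard each moved client $e$ as an arc from $\sigma(e)$ to $\tau(e)$ carrying $d_e$ units of flow. Every facility of $S$ is full under $\sigma$, so only facilities of $V$ can have positive net inflow. The flow therefore decomposes into simple cycles and simple paths from $S$ to $V$. Each of these, say $P$, has a weight $w_P>0$, and the weights of those containing the arc $e$ sum to $d_e$.

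The *walk of $P$* is the concatenation of the walks of its arcs, and $\kappa(P)$ is its total charge. Let $x_P$ be the first vertex of a path $P$. Multiplying (2) by $d_e$ and summing gives
$$\mathrm{cost}(\tau)-\mathrm{cost}(\sigma)=\delta\sum_{e\in E}d_e+\sum_{\text{cycles }P}2w_P\kappa(P)+\sum_{\text{paths }P}w_P\bigl(2\kappa(P)-z(x_P)\bigr). \tag{3}$$
Call a path *bad* if $2\kappa(P)<z(x_P)$.

**Claim 4.5** *The total weight of the bad paths is at most $(2p/q)\sum_{e\in E}d_e$.*

**Proof:** Let $P$ be a bad path from $X_h$ to $v\in V$, so that $\kappa(P)<2^{h-1}$. Its walk takes a downward step on each of the levels $1,\dots,h$. A downward step of level 1 has charge greater than 1, so $h\ge2$.

Every downward step has charge at least $\delta/2$. The walk therefore has fewer than $2^h/\delta\le\Lambda/2$ downward steps. It has fewer upward steps than downward steps, so it has fewer than $\Lambda$ steps in all.

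An undiscounted downward step of level $h$ would have charge $2^{h-1}$. Hence the first downward step of level $h$ is the discounted step of a client $e\in E$ of level $h$. Call $e$ the *leader* of $P$, and let $y$ be its lower endpoint.

Erase loops from the part of the walk that follows this step. The result is a simple path $\pi$ in $G$ from $y$ to $v$, with fewer than $\Lambda$ edges, whose steps are steps of the walk. By the girth bound, $G$ contains only one simple path from $y$ to $v$ with fewer than $\Lambda$ edges. Thus $\pi$ depends only on $e$ and $v$. For $1\le i<h$, let $e_i(e,v)$ be the first edge of level $i$ that $\pi$ traverses downward.

If the corresponding $h-1$ steps of the walk were all undiscounted, their charges would sum to $z_{h-1}=2^{h-1}$, which is impossible. So one of them is discounted. This means that $P$ contains one of the clients $e_i(e,v)$ as an arc.

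The paths containing $e_i(e,v)$ have total weight at most $s_i$. Summing over $v\in V$ and $i<h$, the bad paths with leader $e$ have total weight at most
$$p\sum_{i<h}s_i\le\frac{2p}{q}\,s_h=\frac{2p}{q}\,d_e .$$
Summing over the leaders proves the claim. ■

**Proof of Lemma 4.4:** If $E$ is empty, then every path has $\kappa(P)\ge z(x_P)>0$. Every cycle also has $\kappa(P)>0$, since its walk contains a downward step. As some client is moved, (3) is positive.

If $E$ is nonempty, note that a bad path contributes at least $-2^Hw_P$ to (3), and that all other paths and cycles contribute nonnegative amounts. Claim 4.5 and (1) give
$$\mathrm{cost}(\tau)-\mathrm{cost}(\sigma)\ge\left(\delta-\frac{2^{H+1}p}{q}\right)\sum_{e\in E}d_e>0.\qquad■$$

### 4.3 Proof of Theorem 4.1

Choose $H$ large, then $\delta$ small, and then $q$ large, so that Lemma 4.3 gives $\mathrm{cost}(\sigma)>R\cdot\mathrm{cost}(\sigma^*)$. By Lemma 4.4, $U(S)=\mathrm{cost}(\sigma)$.

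*Facility location.* Let $\Delta>0$ be the least value of $\mathrm{cost}(\tau)-\mathrm{cost}(\sigma)$ over the finitely many pairs $(V,\tau)$ in Lemma 4.4. Give every facility the same opening cost $\varphi$, where $0<\varphi<\Delta/p$.

A neighbor that contains $S$ has the same shipping cost and a larger opening cost. Any other neighbor cannot use $\sigma$, so it pays at least $\Delta$ more for shipping and saves at most $p\varphi$. Thus $S$ is a strict $p$-local optimum. Since $\mathrm{OPT}\le\mathrm{cost}(\sigma^*)+\varphi|S^*|$, the ratio exceeds $R$ for small $\varphi$.

*$k$-median.* Let $k=|S^*|+1$ and $m=\beta k-|S|$. We have $m\ge1$, because $|X_h|\le|X_{h-1}|$ for every $h$. Add $m$ new locations at mutual distance 1, each a candidate facility with demand $\zeta$, where $0<\zeta\le\min\{\eta,1/m\}$. Put them at a common distance from all old locations. Choose this distance to exceed the diameters of both parts, and so large that shipping any client between the parts costs more than $\mathrm{cost}(\sigma)$.

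Let $\hat S$ consist of $S$ and the new locations. Then $|\hat S|=\beta k$ and $U(\hat S)=\mathrm{cost}(\sigma)$. Any neighbor omits some $u\in\hat S$. Consider a $\gamma$-assignment for that neighbor which ships nothing between the parts. By Lemma 4.4, the old clients pay at least $\mathrm{cost}(\sigma)$, and they pay more if $u\in S$. If $u$ is new, then the client $u$ pays an additional $\zeta$.

Thus $\hat S$ is a strict $p$-local optimum. Opening $S^*$ and one new location shows that $\mathrm{OPT}\le\mathrm{cost}(\sigma^*)+m\zeta$. The ratio exceeds $R$ for small $\zeta$. ■

The construction also gives explicit rates.

**Corollary 4.6** *Fix $\gamma$, $\beta$, and $\eta$. The following hold for both problems, with demands at most $\eta$.*

*(i) For fixed $p$ and infinitely many $n$, there are instances on $n$ locations with ratio at least $(\log n)^{1-\log_2\gamma-o(1)}$ if $\gamma<2$, and $\Omega(\log\log n)$ if $\gamma=2$.*

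*(ii) For fixed $R<\rho(\gamma)$, the instances of Theorem 4.1 have size polynomial in $p$. Thus the ratio $R$ persists for exchanges of $n^{\Omega(1)}$ facilities.*

**Proof:** For (i), take $\delta=1/H$ and $q=\Theta(H2^H)$. Lemma 4.2 gives $\log n=O(H^42^H)$, and Lemma 4.3 gives ratio $\Omega\bigl(\sum_{h<H}(2/\gamma)^h\bigr)$. For (ii), keep $H$ and $\delta$ fixed and take $q=\Theta(p)$. ■

## 5 Preliminaries for the Upper Bounds

From now on $\gamma>2$ and the instance is arbitrary. Let $(S^*,\sigma^*)$ be an optimal solution. Let $S$ be a set with $U(S)<\infty$, and let $\sigma$ be a cheapest $\gamma$-assignment for it. Write
$$c_j=c_{j\sigma(j)},\qquad c_j^*=c_{j\sigma^*(j)},\qquad C=\mathrm{cost}(\sigma),\qquad C^*=\mathrm{cost}(\sigma^*).$$
Let $L_x$ be the load of $x$ under $\sigma$, with $L_x=0$ for $x\notin S$.

We call $\sigma^*(j)$ the *home* of $j$. It is within distance $c_j+c_j^*$ of $\sigma(j)$. The clients with home $y$ form a set $N^*(y)$ of total demand at most 1. In particular, the total demand is at most $|S^*|$, so some $v\in S^*$ has $L_v\le1$. Define
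$$\mathrm{gain}(y)=\sum_{j\in N^*(y)}d_j(c_j-c_j^*),\qquad\text{so that}\qquad\sum_{y\in S^*}\mathrm{gain}(y)=C-C^*.$$

Let $g:F\to[0,\infty)$ vanish on $S$, and write $g(V)=\sum_{v\in V}g(v)$. We say that $S$ is *$(p,g)$-stable* if
$$U(S\cup V)\ge U(S)-g(V)\quad\text{for all }V\subseteq F\text{ with }|V|\le p.$$
The following two lemmas take the place of the adding lemmas of [10].

**Lemma 5.1 (Adding One Facility)** *Suppose that all demands are at most $\eta<\gamma-2$. If $S$ is $(1,g)$-stable, then $C\le\rho(\gamma-\eta)\,(C^*+g(S^*))$.*

**Proof:** Put $\gamma'=\gamma-\eta$ and $Z=\{v\in S^*:L_v\le\gamma'\}$, a nonempty set. For $y\in S^*$, let $m(y)=\min_{v\in Z}(c_{yv}+g(v))$.

We claim that $\mathrm{gain}(y)\le m(y)$. Let $v$ attain the minimum. If $v\notin S$, we can open $v$ and move all of $N^*(y)$ there. Stability and the bound $c_{jv}\le c^*_j+c_{yv}$ then give the claim. If $v\in S$, then any one client can be moved to $v$. The optimality of $\sigma$ gives $c_j\le c_{jv}\le c_j^*+c_{yv}$ for each $j\in N^*(y)$, and the claim again follows.

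Let $M=\sum_{y\in S^*-Z}m(y)$. Since $m(v)\le g(v)$ for $v\in Z$, we obtain
$$C\le C^*+g(S^*)+M. \tag{4}$$
If $\sigma(j)=y\in S^*-Z$, the triangle inequality gives $m(y)\le c_j+c_j^*+m(\sigma^*(j))$. Multiply by $d_j$ and sum over all such $j$. Each such $y$ has load greater than $\gamma'$, and each home receives demand at most 1. Hence
$$\gamma'M\le C+C^*+g(S^*)+M. \tag{5}$$
Eliminating $M$ from (4) and (5) yields $(\gamma'-2)C\le\gamma'(C^*+g(S^*))$. ■

**Lemma 5.2 (Adding Several Facilities)** *For every $\gamma>2$ there are constants $p$ and $K\ge1$ such that, for arbitrary demands, every $(p,g)$-stable set $S$ satisfies $C\le K(C^*+g(S^*))$.*

**Proof:** See Appendix B. ■

## 6 Capacitated $k$-Median with Unsplittable Demands

**Theorem 6.1** *Let $\gamma>2$.*

*(i) There are constants $p$, $\beta_0$, and $K_0$, depending only on $\gamma$, such that the $k$-median locality gap is at most $K_0$ for all $\beta\ge\beta_0$.*

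*(ii) Suppose that all demands are at most $\eta<\gamma-2$, and let $K=\rho(\gamma-\eta)$. If $\beta>2+4K$, then every 1-local optimum costs at most $\frac{K(\beta+2)}{\beta-2-4K}\,\mathrm{OPT}$.*

Every $p$-local optimum is a 1-local optimum. Hence part (ii) and Theorem 4.1 determine the limiting gap.

**Corollary 6.2** *For all $\gamma>2$ and $p\ge1$, the $k$-median locality gap on instances with demands at most $\eta$ tends to $\gamma/(\gamma-2)$ as $\beta\to\infty$ and $\eta\to0$.* ■

To prove the theorem we drop $p$ facilities cheaply, and then observe that the remaining set is stable. The first step adapts [10, Lemma 8.3].

**Lemma 6.3 (Dropping Facilities)** *If $|S|=\beta k$ and $\beta\ge2p+2$, then there is a set $S'\subseteq S$ of size $\beta k-p$ with $U(S')\le C+\lambda$, where $\lambda=\frac{4p(C+C^*)}{(\beta-2)k}$.*

**Proof:** At most $k$ facilities of $S$ have load greater than 1. Group the others by their nearest facility in $S^*$, and form disjoint pairs within each group. At most $k$ are left unpaired, so there are at least $(\beta-2)k/2\ge p$ pairs.

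Consider a pair $\{x,x'\}$ in the group of $o\in S^*$, with $c_{x'o}\le c_{xo}$. We may close $x$ and move its clients to $x'$, whose load becomes at most 2. For each client $j$ of $x$, the distance grows by at most
$$c_{xx'}\le2c_{xo}\le2c_{x\sigma^*(j)}\le2(c_j+c_j^*).$$
These bounds, weighted by demand and summed over all pairs, total at most $2(C+C^*)$. Performing the $p$ cheapest closings proves the lemma. ■

**Proof of Theorem 6.1:** For (i), take $p$ and $K$ from Lemma 5.2. For (ii), take $p=1$ and $K=\rho(\gamma-\eta)$. Assume that $\beta>2+4Kp$, let $S$ be a $p$-local optimum, and take $S'$ and $\lambda$ from Lemma 6.3.

If $|V|\le p$, then $S'\cup V$ is contained in $S$ or in a neighbor of $S$. Therefore $U(S'\cup V)\ge C\ge U(S')-\lambda$. So $S'$ is $(p,g)$-stable, where $g=\lambda$ outside $S'$. Applying Lemma 5.2 or Lemma 5.1 to $S'$ gives
$$C\le U(S')\le K(C^*+k\lambda).$$
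This rearranges to
$$C\le\frac{K(\beta-2+4p)}{\beta-2-4Kp}\,C^*.$$
The coefficient decreases with $\beta$, and both parts follow. ■

## 7 Capacitated Facility Location with Unsplittable Demands

**Theorem 7.1** *For every $\gamma>2$ there is a constant $p$ for which the facility location locality gap is bounded by a function of $\gamma$. On instances with demands at most $\eta<\gamma-2$, the gap for $p=1$ is bounded by a function of $\gamma$ and $\eta$.*

Section 5 will bound the shipping cost. It remains to bound the opening cost, for which we adapt [10, Section 9].

**Lemma 7.2 (Bounding the Opening Cost)** *There is a constant $K'$, depending only on $\gamma>2$, such that every 1-local optimum satisfies $C_f(S)\le K'(C_f(S^*)+C+C^*)$.*

**Proof:** For each client $j$, send $d_j$ units of flow from $\sigma(j)$ to $\sigma^*(j)$ at unit cost $c_j+c_j^*$. Decompose this flow into cycles and paths from vertices with net outflow to vertices with net inflow. For $x\in S-S^*$ and $v\in S^*$, let $\alpha(x,v)$ be the weight of the paths from $x$ to $v$. Put $A_x=\sum_v\alpha(x,v)c_{xv}$. As in [10, Lemma 9.5], flow conservation and the triangle inequality give
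$$\sum_v\alpha(x,v)=L_x,\qquad\sum_x\alpha(x,v)\le\max\{0,1-L_v\},\qquad\sum_xA_x\le C+C^*.$$
Call $v\in S^*$ a *receiver* if $L_v<1$. Only receivers have $\alpha(x,v)>0$. Let $\mu=(\gamma-2)/(\gamma-1)$. We bound $f_x$ for each $x\in S-S^*$. If $L_x=0$, then $f_x=0$, since $x$ could be dropped. Three cases remain.

1. *$0<L_x\le1$.* Let $v(x)$ be a nearest receiver, so that $L_xc_{xv(x)}\le A_x$. If $v(x)\in S$, dropping $x$ and moving its clients to $v(x)$ gives $f_x\le A_x$.

   For each $v\notin S$ that is chosen, let $x_0$ be closest to $v$ among the facilities of this case that chose it. Swapping $x_0$ for $v$ gives $f_{x_0}\le f_v+A_{x_0}$. Any other such $x$ can be dropped and its clients moved to $x_0$, which gives $f_x\le2A_x$. No receiving facility gets load above 2.

2. *$L_x>1$ and $\sum_{v\notin S}\alpha(x,v)\ge\mu L_x$.* Swapping $x$ for $v\in S^*-S$ gives $f_x\le f_v+L_xc_{xv}$. Averaging with weights proportional to $\alpha(x,v)$ yields
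$$f_x\le\frac1\mu\Bigl(A_x+\sum_{v\notin S}\alpha(x,v)f_v\Bigr).$$

3. *$L_x>1$ and $\sum_{v\in S}\alpha(x,v)>(1-\mu)L_x=L_x/(\gamma-1)$.* Scale the positive numbers $\alpha(x,v)$, $v\in S$, to *quotas* that sum to $L_x$. The scale factor is at most $\gamma-1$. Drop $x$ and visit these receivers in order of increasing distance from $x$. Give each one clients of $x$ until its quota is reached or no clients remain.

   The load of $v$ becomes at most $L_v+(\gamma-1)(1-L_v)+1\le\gamma$. Every prefix of the order receives at least the sum of its quotas, so the shipping cost grows by at most $(\gamma-1)A_x$. Thus $f_x\le(\gamma-1)A_x$.

Summing these bounds gives
$$C_f(S-S^*)\le(1+1/\mu)\,C_f(S^*-S)+\max\{2,\ 1/\mu,\ \gamma-1\}\,(C+C^*).$$
Adding $C_f(S\cap S^*)$ completes the proof. ■

**Proof of Theorem 7.1:** A $p$-local optimum $S$ is $(p,g)$-stable with $g(v)=f_v$ for $v\notin S$. Lemma 5.2, or Lemma 5.1 for the second statement, gives $C\le K(C^*+C_f(S^*))=K\cdot\mathrm{OPT}$. Lemma 7.2 then gives $C_f(S)\le K'(1+K)\,\mathrm{OPT}$. ■

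## A The Lower Bound: Layered Graphs of Large Girth

**Proof of Lemma 4.2:** Take $n_h=t_1\cdots t_h\,r_{h+1}\cdots r_H$ vertices in class $h$. Since $n_hr_h=n_{h-1}t_h$, we can pair half-edges to obtain a multigraph with the required degrees. Number its edges $1,\dots,m$, where $m=q^{O(H^2)}$.

By Sanov's theorem [12], the matrices
$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Hence no nonempty reduced word in the matrices $g_i=A^iBA^{-i}$, $1\le i\le m$, and their inverses is the identity. The entries of $g_i^{\pm1}$ have absolute value at most $8m^2$. Those of a word of length at most $2\Lambda$ therefore have absolute value at most $(16m^2)^{2\Lambda}$. Let $Q=\lceil(16m^2)^{2\Lambda}\rceil+2$. Then no nonempty reduced word of length at most $2\Lambda$ is the identity in $\Gamma=\mathrm{SL}_2(\mathbb Z/Q\mathbb Z)$.

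Replace each vertex $x$ by the vertices $(x,a)$, $a\in\Gamma$. If edge $i$ has upper endpoint $x$ and lower endpoint $y$, join $(x,a)$ to $(y,ag_i)$ for every $a$. This preserves degrees. A cycle in the new graph projects to a walk that never immediately reverses an edge. It therefore spells a nonempty reduced word equal to the identity in $\Gamma$, and so has more than $2\Lambda$ edges. Since $|\Gamma|\le Q^4$, any connected component satisfies the lemma. ■

## B The Upper Bounds: Adding Several Facilities

Here we prove Lemma 5.2. The difficulty is that a facility with load just above $\gamma-1$ can already refuse a large client, so Lemma 5.1 covers arbitrary demands only for $\gamma>3$. Such a facility needs to shed only a little demand, however. We let it send a few of its smallest clients to a facility with room, and send one further client home. This creates chains of moves, which we cut into pieces of bounded length.

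Write $\gamma=2+\varepsilon$, and choose the following constants in order:

- an integer $b\ge4/\varepsilon$, and $p=3b$;
- a number $\xi\in(0,1)$ for which $\theta=\dfrac{1+\varepsilon/2}{(1+\varepsilon)(1-\xi)}<1$;
- an integer $T\ge1$ with $p(1+\varepsilon)^{-T}/\varepsilon\le\xi/2$, and $\nu=\xi/(2T)$.

Let $S$ be $(p,g)$-stable. Call $v\in S^*$ a *sink* if $L_v\le\gamma-1$. The set $Z$ of sinks is nonempty. Let $Y=S^*-Z$, and note that $Y\subseteq S$. For $y\in Y$, put
$$a_y=L_y+1-\gamma\in(0,1],\qquad\text{so that}\qquad L_y=1+\varepsilon+a_y.$$
For $y\in S^*$ and $v\in Z$, let $D(y,v)=c_{yv}+b\,g(v)$ and $m(y)=\min_{v\in Z}D(y,v)$. Any sink, opened if necessary, can receive all of $N^*(y)$. Stability therefore gives
$$\mathrm{gain}(y)\le m(y). \tag{6}$$

We treat facilities close to the sinks separately. Let $Z_0=Z$. Obtain $Z_t$ from $Z_{t-1}$ by adding each $y\in Y$ for which the clients $j$ with $\sigma(j)=y$ and $\sigma^*(j)\in Z_{t-1}$ have total demand at least $\nu$. The facilities in $Z_T$ are *shallow*, and the other facilities of $S^*$ are *deep*. Let $M_t=\sum_{y\in Z_t}m(y)$.

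**Claim B.1** $M_T\le(1+2/\nu)^T\,(C^*+b\,g(S^*))$.

**Proof:** If $\sigma(j)=y\in S^*$, then $m(y)\le c_j+c_j^*+m(\sigma^*(j))$. Multiply by $d_j$ and sum over the clients with $\sigma(j)\in Z_t-Z_{t-1}$ and $\sigma^*(j)\in Z_{t-1}$. Using (6), we get
$$\nu(M_t-M_{t-1})\le\sum_{u\in Z_{t-1}}\ \sum_{j\in N^*(u)}d_j\bigl(c_j+c_j^*+m(u)\bigr)\le2C^*+2M_{t-1}.$$
Thus $M_t+C^*\le(1+2/\nu)(M_{t-1}+C^*)$. Finally, $M_0\le b\,g(S^*)$. ■

For the deep facilities we use a random walk on $S^*$. At $y\in Y$, the walk chooses a client $j$ with $\sigma(j)=y$, with probability $d_j/L_y$. It pays $c_j+c_j^*$ and moves to $\sigma^*(j)$. At a sink $v$, it pays $b\,g(v)$ and stops.

Let $\Pi$ be the transition matrix, with zero rows at the sinks. Each column of $\Pi$ sums to at most $1/(1+\varepsilon)$, so each entry of $\Pi^t$ is at most $(1+\varepsilon)^{-t}$. In particular, the walk from $y$ stops almost surely, and its expected payment $\omega(y)$ is finite. For $y\in Y$,
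$$L_y\,\omega(y)=\sum_{j:\,\sigma(j)=y}d_j\bigl(c_j+c_j^*+\omega(\sigma^*(j))\bigr).$$
Summed over $Y$, the right side is at most $C+C^*+b\,g(S^*)+\sum_{y\in Y}\omega(y)$. Hence
$$\sum_{y\in Y}(a_y+\varepsilon)\,\omega(y)\le C+C^*+b\,g(S^*). \tag{7}$$

**Claim B.2** *If $y$ is deep and $W$ is a set of at most $p$ sinks, then some sink $v\notin W$ has $D(y,v)\le\omega(y)/(1-\xi)$.*

**Proof:** A step from outside $Z_t$ lands in $Z_{t-1}$ with probability less than $\nu$. So with probability at least $1-T\nu$, the walk from $y$ is outside $Z_{T-i}$ after $i$ steps, for every $i\le T$. It therefore stops within $T$ steps with probability at most $T\nu=\xi/2$.

The probability that it stops in $W$ after more than $T$ steps is at most $p\sum_{t>T}(1+\varepsilon)^{-t}\le\xi/2$. Thus it stops outside $W$ with probability at least $1-\xi$. A walk that stops at $v$ pays at least $D(y,v)$, and the claim follows. ■

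We next decide which clients leave a deep facility $y$. Sort the clients assigned to $y$ by nondecreasing demand. Let $B_y$ be the longest prefix, possibly empty, whose total demand $d(B_y)$ is less than $a_y$. Every other client $j$ of $y$ satisfies
$$d(B_y)+d_j\ge a_y. \tag{8}$$
These other clients have total demand greater than $L_y-a_y=\gamma-1>1$. Each home receives demand at most 1, so the other clients of any $r$ deep facilities have at least $r$ distinct homes. By Hall's theorem, we can choose a client $j(y)\notin B_y$ of each deep $y$ so that the homes $\sigma^*(j(y))$ are distinct.

Draw an arc from each deep $y$ to $\sigma^*(j(y))$. This partitions $S^*$ into directed paths and cycles, allowing single vertices and loops. The last vertex of each path is shallow, and all remaining vertices are deep.

In each component, list the deep vertices in order, starting anywhere in the case of a cycle. Split the list into consecutive groups of $b$ vertices and a remainder of fewer than $b$. In each full group, *mark* a vertex of least $\omega$. Then
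$$\sum_{y\text{ marked}}\omega(y)\le\frac1b\sum_{y\text{ deep}}\omega(y). \tag{9}$$
Delete the arcs leaving marked vertices, and call the resulting components *blocks*. Call a vertex *inner* if it is deep and unmarked.

Each block has at most one vertex that is not inner. A run of consecutive inner vertices meets at most two groups and one remainder. Hence each block has at most $3(b-1)+1\le p$ vertices. If $y$ is inner, then the home of $j(y)$ lies in the block of $y$.

Within each block we choose distinct sinks $v_y$, one for each of its vertices $y$. If the block has a shallow vertex $y$, we first choose $v_y$ with $D(y,v_y)=m(y)$. We then handle its deep vertices one at a time using Claim B.2, so that $D(y,v_y)\le\omega(y)/(1-\xi)$.

**Claim B.3** *Every block $J$ satisfies*
$$\sum_{y\in J}\mathrm{gain}(y)\le\sum_{y\in J\text{ inner}}\Bigl(a_y+\frac1b\Bigr)D(y,v_y)+\sum_{y\in J\text{ not inner}}D(y,v_y).$$

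**Proof:** Add $V=\{v_y:y\in J\}$ to $S$, and change $\sigma$ as follows.

1. For each inner $y\in J$, assign $N^*(y)$ to $y$.
2. For a vertex $y\in J$ that is not inner, assign $N^*(y)$ to $v_y$.
3. For each inner $y\in J$, assign to $v_y$ the clients of $B_y$ whose homes are outside $J$.

We check the loads. The sinks $v_y$ are distinct, and none is inner. So each receives additional demand at most 1, and its load is at most $\gamma$. At an inner $y\in J$, every client outside $N^*(y)$ that remains was there before, is not in $B_y$, and is not $j(y)$. By (8), the new load of $y$ is at most $1+L_y-a_y=\gamma$. No other load increases.

By the triangle inequality, the shipping cost changes by at most
$$-\sum_{y\in J}\mathrm{gain}(y)+\sum_{y\in J\text{ inner}}a_yc_{yv_y}+\sum_{y\in J\text{ not inner}}c_{yv_y}.$$
By stability, this quantity is at least $-g(V)$. The claim follows because $a_yc_{yv}+g(v)\le(a_y+1/b)D(y,v)$ and $c_{yv}+g(v)\le D(y,v)$. ■

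**Proof of Lemma 5.2:** Sum Claim B.3 over all blocks. By the choice of the sinks and (9),
$$C-C^*\le M_T+\frac1{1-\xi}\sum_{y\text{ deep}}\Bigl(a_y+\frac2b\Bigr)\omega(y).$$
Since $2/b\le\varepsilon/2$ and $a_y\le1$, we have
$$a_y+\frac2b\le\frac{1+\varepsilon/2}{1+\varepsilon}\,(a_y+\varepsilon).$$
Inequality (7) now gives
$$C-C^*\le M_T+\theta\,\bigl(C+C^*+b\,g(S^*)\bigr).$$
As $\theta<1$, Claim B.1 yields $C\le K(C^*+g(S^*))$ with $K=b\,\bigl(2+(1+2/\nu)^T\bigr)/(1-\theta)$, which depends only on $\gamma$. ■
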